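\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\as}{a_{\rm s}}
\newcommand{\ak}{a_{\rm a}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp $L^q$ Thresholds and Lower Bounds for the Iterative Deep Ritz Method on Linear Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

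\begin{abstract}
In this work, we determine how far the convergence of the iterative deep Ritz method (IDRM) of Hu, Jin and Wang extends beyond the energy norm. We consider linear elliptic Dirichlet problems in dimension $d\geq3$ with bounded data and a bounded measurable coefficient whose antisymmetric part is at most $\kappa$ times its symmetric part. With short steps and no penalty, the exact iterates converge geometrically in $L^q$ for $q<q_*=\frac{2d}{d-2}(1-2/\sqrt{4+\kappa^2})^{-1}$. For every $q>q_*$, we construct a problem with a smooth solution and a smooth source on which no choice of step sizes gives convergence in $L^q$. The blow-up survives inexact training. For every $\sigma<(\sqrt{4+\kappa^2}-2)/4$, there is a problem on which any run with a small training and stopping tolerance $\epsilon$ reaches the amplitude $c\epsilon^{-\sigma}$, and without penalty this exponent is sharp. Hence, for tanh networks, the product of the width and the parameter bound needed in a run is not bounded by any power of $1/\epsilon$ that depends only on the dimension and on the solution. We prove the same for the number of uniform sampling points. We also find the exact worst-case $L^q$ convergence factor of the best Krylov acceleration of the unpenalized method.\\
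\textbf{Key words}: deep Ritz method, iterative method, nonsymmetric elliptic problem, lower bound, learning error, $p$-ellipticity
\end{abstract}

\section{Introduction}
Nonsymmetric elliptic equations describe diffusion in the presence of transport or rotation, and the stationary convection-diffusion equation is the standard example. They have no energy to minimize, but in the scalar case they share most qualitative properties of symmetric equations. In particular, bounded data give bounded solutions, even if the coefficients are merely bounded and measurable \cite[Chapter 8]{GT}.

The lack of an energy rules out the deep Ritz method \cite{EYu}. Hu, Jin and Wang \cite{HJW} overcame this obstacle with the iterative deep Ritz method (IDRM), which freezes the nonsymmetric part at the current iterate and trains a network on the resulting Ritz loss. They proved two results. The first is a convergence rate in the energy norm, which is geometric for linear problems down to a level set by the learning error \cite[Theorem 4.1]{HJW}. The second bounds the learning error of one step \cite[Theorem 4.2]{HJW}. If the minimizer of the current loss has more than two derivatives, then a learning error of order $\epsilon$ is reached with a width, a parameter bound and a sample size that are powers of $1/\epsilon$. The exponents do not depend on the operator. Related neural iterations have since been studied in \cite{RUNN,NeRI}, again in the norm of the underlying Hilbert space.

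These results raise two questions. First, does IDRM converge in stronger norms, for instance uniformly? Second, can the regularity assumption on the intermediate minimizers be replaced by an assumption on the solution $u^*$, so that a whole run has a cost of the same kind? Both seem plausible, since the original equation and the equation solved at each step obey the maximum principle.

In this work, we show that uniform convergence and such a cost bound both fail, already for linear problems in dimension $d\geq3$ with one fixed solution $u^*\in C_c^\infty$. A concrete instance is
\begin{equation}\label{eqn:intro}
-\Delta u+\frac{11}{|x|^2}(-x_2,x_1,0)\cdot\nabla u=f\quad\mbox{in the unit ball of }\mathbb{R}^3,
\end{equation}
with a zero boundary value and a suitable $f\in C_c^\infty$. Started from zero with short steps, the exact IDRM iterates converge geometrically in $H^1$, while their maximum norm grows exponentially. No step size schedule and no penalty parameter gives uniform convergence.

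We then quantify the failure in terms of the relative size $\kappa$ of the antisymmetric part of the coefficient. For the method without penalty, we find three worst-case quantities exactly: the critical exponent for convergence in $L^q$ (Theorem \ref{thm:q}), the exponent of the amplitude that a run with tolerance $\epsilon$ must reach (Theorem \ref{thm:amp}), and the best $L^q$ convergence factor of any Krylov acceleration (Theorem \ref{thm:krylov}). The amplitude exponent grows linearly in $\kappa$, which forces large networks. For the convection-diffusion equation, we also bound the number of uniform sampling points from below. Moreover, we show that a smooth divergence-free drift of size ${\rm Pe}$ can force an overshoot of nearly ${\rm Pe}^{(d-2)/2}$, and that this power is sharp without penalty (Theorem \ref{thm:cd} and Proposition \ref{prop:pe}).

For linear problems, exact IDRM is a Richardson iteration preconditioned by the symmetric part. Its acceleration in the energy norm is due to Concus and Golub \cite{CG} and Widlund \cite{Widlund}, and Theorem \ref{thm:krylov} extends Widlund's factor $\kappa/(1+\sqrt{1+\kappa^2})$ to the $L^q$ scale. The closest results in stronger norms that we know of are perturbative. They concern iterations preconditioned by the Laplacian, either in $W^{1,p}$ with $p$ near $2$ \cite{Groeger} or in H\"older spaces for coefficients sufficiently close to the identity \cite{Koshelev}; see \cite{BE} for related estimates.

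Our analysis starts from the fact that the resolvent of the iteration is an elliptic problem with \emph{complex} coefficients, although the equation is real. Such problems can have unbounded solutions. This was shown with coefficients homogeneous of degree zero by Maz'ya, Nazarov and Plamenevskii \cite{MNP} and by Frehse \cite{Frehse}, see also \cite{HMM}, and our examples are built in the same spirit. The upper bounds use the $p$-ellipticity condition of \cite{CM,CD,DP}, whose combination with the Sobolev inequality appears in \cite{DP,Egert,EHRT}. The passage from a spectral set to a convergence factor is classical \cite{ENV,DTT}. To our knowledge, the new elements are the exact spectral set for real nonsymmetric problems, the coefficients that attain it, and a localized instability argument that tolerates arbitrary step sizes and learning errors.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:ex} introduces the examples. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem, the penalty and the exponents, but never on the iteration index, the tolerance $\epsilon$ or the radius $R$. In the lower bounds, they are also independent of the step sizes.

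\section{Preliminaries}\label{sec:pre}
We first specify the class of problems, and then write IDRM as a perturbed linear recursion.

\subsection{Mathematical formulation}
Let $d\geq3$, let $\Omega\subset\mathbb{R}^d$ be a bounded domain, and let $X=H_0^1(\Omega)$ with $\|v\|_X^2=\|\nabla v\|_2^2+\|v\|_2^2$. Here $\|\cdot\|_q$ is the $L^q(\Omega)$ norm. We put
\[
\nu=\frac{d-2}{2},\qquad 2^*=\frac{2d}{d-2}=\frac d\nu,\qquad \eta_q=1-\frac{2^*}{q}\quad(2^*<q\leq\infty).
\]
The pairing $\langle\cdot,\cdot\rangle$ of $X$ with $X'$ and the dot product are extended to complex arguments \emph{bilinearly}. We seek $u^*\in X$ such that
\begin{equation}\label{eqn:main}
\cA u^*:=-\nabla\cdot(a\nabla u^*)=f.
\end{equation}
The real matrix $a(x)$ has the symmetric part $\as(x)$ and the antisymmetric part $\ak(x)$. The initial guess is denoted by $u_0$.

\begin{Assumption}\label{ass}
For a given $\kappa>0$, the following conditions hold.
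\begin{itemize}
\item[{\rm(i)}] $a\in L^\infty(\Omega;\mathbb{R}^{d\times d})$, and $\as$ is uniformly positive definite.
\item[{\rm(ii)}] The spectral norm of $\as^{-1/2}\ak\as^{-1/2}$ is at most $\kappa$ almost everywhere.
\item[{\rm(iii)}] $f=f_0-\nabla\cdot f_1$ with bounded $f_0$ and $f_1$, and $u_0\in X\cap W^{1,\infty}(\Omega)$.
\end{itemize}
\end{Assumption}

Such problems satisfy \cite[Assumptions 2.1 and 4.2]{HJW} on $X$, with both exponents there equal to $2$. The solution $u^*$ is bounded \cite[Theorem 8.16]{GT}. Since $\Omega$ is bounded, $f_0$ is the divergence of a bounded field, and so
\begin{equation}\label{eqn:G}
\cA(u_0-u^*)=-\nabla\cdot G\quad\mbox{for some }G\in L^\infty(\Omega;\mathbb{R}^d).
\end{equation}

\subsection{IDRM for linear problems}
Given a penalty $\mu\geq0$ and a step size parameter $\lambda_k>0$, the $k$th loss of IDRM \cite[Section 3]{HJW} is
\[
L^k(u)=\Phi_\mu(\lambda_k(u-u_k))+\langle\lambda_k(u-u_k),\cA u_k-f\rangle,\qquad \Phi_\mu(v)=\tfrac12\langle v,\cA v\rangle+\mu\|v\|_X^2.
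\]
For a linear operator, the loss is globally convex and is minimized over all of $X$. We have $\Phi_\mu(v)=\frac12\langle v,\cP v\rangle=:\frac12\|v\|_\cP^2$, where
\[
\cP v=-\nabla\cdot(\as\nabla v)+2\mu(v-\Delta v).
\]
Let $T=\cP^{-1}\cA$, $e_k=u_k-u^*$ and $\tau_k=1/\lambda_k$, so that a large $\lambda_k$ means a short step. Completing the square gives
\[
L^k(u)=\tfrac12\|\lambda_k(u-u_k)+Te_k\|_\cP^2-\tfrac12\|Te_k\|_\cP^2.
\]
The \emph{exact iterates}, obtained by minimizing each loss exactly, thus satisfy $e_{k+1}=(I-\tau_kT)e_k$. Inexact training is described by the next definition.

\begin{Definition}\label{def:run}
An $\epsilon$-run consists of $u_1,\ldots,u_n\in X$ and $\lambda_0,\ldots,\lambda_n>0$, with $n$ arbitrary, such that
\[
L^k(u_{k+1})\leq\min_XL^k+\epsilon\quad(0\leq k<n)\qquad\mbox{and}\qquad-\min_XL^n\leq\epsilon.
\]
\end{Definition}

Equivalently,
\begin{equation}\label{eqn:run}
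e_{k+1}=e_k-\tau_k(Te_k+\delta_k),\qquad\|\delta_k\|_\cP^2\leq2\epsilon,\qquad\|Te_n\|_\cP^2\leq2\epsilon.
\end{equation}
If \cite[Algorithm 1]{HJW} is executed with a learning error $\epsilon_M$ until $-L^n(u_{n+1})\leq\epsilon_{\rm tol}$, then it produces an $\epsilon$-run with $\epsilon=\epsilon_M+\epsilon_{\rm tol}$. This holds for any trial class in $X$, any quadrature and any optimizer.

\section{A family of rotational problems}\label{sec:ex}
All our lower bounds come from one family on the unit ball $\Omega$. Write $r=|x|$, $\hat x=x/r$, $Jx=(-x_2,x_1,0,\ldots,0)$ and $\partial_J=Jx\cdot\nabla$. For $s>0$, $h_1\geq0$ and $h_2>0$, let
\begin{equation}\label{eqn:coef}
\as=\hat x\otimes\hat x+h_1J\hat x\otimes J\hat x+h_2(I-\hat x\otimes\hat x),\qquad \ak=s(J\hat x\otimes\hat x-\hat x\otimes J\hat x),
\end{equation}
where $v\otimes w=vw^\top$. The matrix $a=\as+\ak$ is bounded, it is smooth away from the origin, and $\as\geq\min\{1,h_2\}I$. The vectors $\hat x$ and $J\hat x$ are orthogonal eigenvectors of $\as$, and $|J\hat x|\leq1$. Hence the norm in Assumption \ref{ass}(ii) equals
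\[
\frac{s|J\hat x|}{(h_1|J\hat x|^2+h_2)^{1/2}}\leq\frac{s}{(h_1+h_2)^{1/2}}.
\]
Let $\Delta_{\mathbb S}$ be the spherical Laplacian. From $\nabla\cdot(v\hat x)=\partial_rv+(d-1)v/r$ and $\nabla\cdot(vJx)=\partial_Jv$, we obtain for $x\neq0$
\begin{equation}\label{eqn:polar}
\cA=-r^{-2}\big[(r\partial_r)^2+2\nu r\partial_r+h_1\partial_J^2+h_2\Delta_{\mathbb S}\big]+2\nu s\,r^{-2}\partial_J.
\end{equation}
We fix once and for all a nonnegative, nonzero $\varphi\in C_c^\infty(\frac12,1)$, and take
\begin{equation}\label{eqn:data}
u^*(x)=\varphi(|x|)e^{x_1}\cos x_2,\qquad f=\cA u^*\in C_c^\infty(\Omega),\qquad u_0=0.
\end{equation}
A \emph{rotational problem} is given by \eqref{eqn:coef} and \eqref{eqn:data}, possibly with $a$ and $f$ multiplied by the same positive constant. This constant is $1$ unless stated otherwise. We also fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$.

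The first example is a convection-diffusion equation.
\begin{Example}\label{ex:cd}
Let $(s,h_1,h_2)=(\kappa,0,1)$, so that $\as=I$. Put $a^0=a$, and $a^R=I+\chi(2r/R)\ak$ for $0<R\leq1$. The corresponding operators are $-\Delta+\vec b_R\cdot\nabla$, with the divergence-free drifts
\[
\vec b_0=(d-2)\kappa\frac{Jx}{r^2},\qquad\vec b_R=\kappa\,(d-2+r\partial_r)\big[\chi(2r/R)\big]\frac{Jx}{r^2}.
\]
For $R>0$, the drift is smooth and $\|\vec b_R\|_\infty\leq C/R$. Moreover, $a^R=I$ for $r\leq R/4$ and $a^R=a$ for $r\geq3R/8$. Thus all these problems satisfy Assumption \ref{ass}, and they have the same $f$ and the same $u^*$.
\end{Example}

The second example is anisotropic, and it becomes extremal as $h\to0$.
\begin{Example}\label{ex:sharp}
Let $(s,h_1,h_2)=(\kappa h,h^2,h^3)$ with $h>0$. Assumption \ref{ass} holds with the same $\kappa$ for every $h$.
\end{Example}

Next we separate variables. For $m\geq1$, the spherical harmonic $Y_m=(x_1+ix_2)^m/r^m$ satisfies $\partial_JY_m=imY_m$ and $-\Delta_{\mathbb S}Y_m=\Lambda_mY_m$, with $\Lambda_m=m(m+d-2)$. Consider
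\begin{equation}\label{eqn:ansatz}
\psi(x)=r^{-\nu}\phi(t)\overline{Y_m},\qquad t=-\nu\log r\in[0,\infty).
\end{equation}
The transpose $\cA^\top$ is obtained by replacing $s$ with $-s$ in \eqref{eqn:polar}. Therefore $\cA^\top\psi=\nu^2r^{-\nu-2}(\widehat A\phi)\overline{Y_m}$ and $\cP\psi=\nu^2r^{-\nu-2}(\widehat P\phi)\overline{Y_m}$, where
\begin{equation}\label{eqn:ode}
\begin{gathered}
\widehat A\phi=-\phi''+(\gamma_m+i\beta_m)\phi,\qquad
\widehat P\phi=-(1+2\mu)\phi''+\big(\gamma_m+2\mu\gamma_m^0+2\mu\nu^{-2}e^{-2t/\nu}\big)\phi,\\
\beta_m=\frac{2sm}{\nu},\qquad\gamma_m=1+\frac{h_1m^2+h_2\Lambda_m}{\nu^2},\qquad\gamma_m^0=1+\frac{\Lambda_m}{\nu^2}.
\end{gathered}
\end{equation}
Applying both operators to $e^{\zeta t}$ and letting $t\to\infty$ leads to the symbol
\begin{equation}\label{eqn:symbol}
z_m(\zeta)=\frac{\gamma_m-\zeta^2+i\beta_m}{\gamma_m-\zeta^2+2\mu(\gamma_m^0-\zeta^2)},\qquad0<\Re\zeta<1.
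\end{equation}
The numerator and the denominator have positive real parts, and $\beta_m\neq0$. Hence $z_m$ is holomorphic and nonconstant, and it omits the values $0$ and $(1+2\mu)^{-1}$.

The following heuristic explains the construction and is not used in the proofs. For $\mu=0$, the operator $T$ acts on each angular mode as $1\pm i\beta_m(\gamma_m-\partial_t^2)^{-1}$. The first term damps the error at a fixed rate. The second is dispersive, and carries wave packets towards $t=\infty$, that is, towards the origin. A packet of unit energy at position $t$ has an amplitude of order $e^t$. If the transport is fast enough, the amplitude grows while the energy decays.

\section{Convergence results and lower bounds for IDRM}\label{sec:main}
Throughout, $d\geq3$ and $\kappa>0$. The results involve three exponents:
\[
\eta_*=\frac{2}{\sqrt{4+\kappa^2}},\qquad q_*=\frac{2^*}{1-\eta_*},\qquad\sigma_*=\frac{1-\eta_*}{2\eta_*}=\frac{\sqrt{4+\kappa^2}-2}{4}.
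\]
Convergence in $X$ implies convergence in $L^q(\Omega)$ for $q\leq2^*$. The first theorem shows how much more is true.

\begin{Theorem}\label{thm:q}
The following statements hold for the exact iterates.
\begin{itemize}
\item[{\rm(i)}] Let $\mu=0$ and $2^*<q<q_*$. For every $\lambda$ that is large enough in terms of $d,\kappa$ and $q$, there is $\rho=\rho(d,\kappa,q,\lambda)<1$ such that, under Assumption \ref{ass}, the choice $\lambda_k\equiv\lambda$ gives $\|u_k-u^*\|_q\leq C\rho^k$.
\item[{\rm(ii)}] Let $\mu\geq0$ and $q_*<q\leq\infty$. There is a rotational problem satisfying Assumption \ref{ass} such that, for every sequence $\lambda_j>0$,
\begin{equation}\label{eqn:growth}
\|u_k-u^*\|_q\geq c\prod_{j=0}^{k-1}\Big(1+\frac{c}{\lambda_j}\Big),\qquad k\geq0.
\end{equation}
In particular, $u_k$ never converges to $u^*$ in $L^q(\Omega)$. If $u_k\to u^*$ in $X$, then $\|u_k\|_q\to\infty$.
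\end{itemize}
\end{Theorem}

Since $q_*$ is finite for every $\kappa>0$, an arbitrarily small antisymmetric part can destroy uniform convergence. Since $q_*\to2^*$ as $\kappa\to\infty$, the energy norm in \cite[Theorem 4.1]{HJW} cannot be replaced by any $L^q$ norm with $q>2^*$. By the Sobolev embedding, it cannot be replaced by any $H^{1+\delta}$ or $W^{1,2+\delta}$ norm with $\delta>0$ either.

One may hope that training smooths out the peaks, since they carry little energy. The next theorem gives the exact extent to which this is possible.

\begin{Theorem}\label{thm:amp}
The following statements hold for inexact iterates.
\begin{itemize}
\item[{\rm(i)}] Let $\mu=0$ and $\sigma>\sigma_*$. Under Assumption \ref{ass}, for every $\epsilon\in(0,1]$ there is an $\epsilon$-run with $\max_k\|u_k\|_\infty\leq C\epsilon^{-\sigma}$.
\item[{\rm(ii)}] Let $\mu\geq0$ and $0<\sigma<\sigma_*$. There is a rotational problem satisfying Assumption \ref{ass} such that, for all small $\epsilon>0$, every $\epsilon$-run obeys
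\begin{equation}\label{eqn:amp}
\max_k\|u_k\|_\infty\geq c\,\epsilon^{-\sigma}.
\end{equation}
\end{itemize}
\end{Theorem}

The phenomenon does not require anisotropy. It also occurs for the convection-diffusion equation, where every unpenalized step is a Poisson problem. Let
\[
\kappa_d=\frac{2d^3}{3\sqrt3\,(d-2)^2}.
\]

\begin{Theorem}\label{thm:cd}
Let $\kappa>\kappa_d$, $\kappa_d/\kappa<\eta<1$ and $\mu\geq0$, and consider Example \ref{ex:cd}.
\begin{itemize}
\item[{\rm(i)}] For the drift $\vec b_0$, the conclusions of Theorem \ref{thm:q}{\rm(ii)} hold for all $q>2^*/(1-\eta)$, and that of Theorem \ref{thm:amp}{\rm(ii)} holds with $\sigma=(1-\eta)/(2\eta)$.
\item[{\rm(ii)}] For the smooth drift $\vec b_R$ with $0<R\leq\frac14$, every $\epsilon$-run with $\epsilon\leq cR^{(d-2)\eta}$ satisfies
\[
\max_k\|u_k\|_\infty\geq cR^{-(1-\eta)(d-2)/2}.
\]
\item[{\rm(iii)}] Consider any randomized procedure that knows all the data except $R\in[0,1]$, and that observes $a^R$ and $\vec b_R$ only at $N$ random points, each uniformly distributed in $\Omega$. Suppose that for every $R$ it returns an $\epsilon$-run with probability at least $\frac23$. If $\epsilon$ is small, then
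\[
N\geq c\,\epsilon^{-\frac{d}{(d-2)\eta}}.
\]
\end{itemize}
\end{Theorem}

Since $\kappa_3=6\sqrt3<11$, part (i) covers \eqref{eqn:intro}.

\begin{Remark}\label{rmk:net}
A tanh network $u_\theta$ of width $W$ and any depth, with parameters bounded by $B$, satisfies $|u_\theta|\leq(W+1)B$. Suppose that the iterates are such networks times a fixed bounded factor that imposes the boundary condition, such as $1-|x|^2$. Then \eqref{eqn:amp} gives
\[
WB\geq c\,\epsilon^{-\sigma}.
\]
Both $\sigma$ and the exponent in Theorem \ref{thm:cd}{\rm(iii)} can be made arbitrarily large by increasing $\kappa$, while $d$ and $u^*$ stay fixed. Hence \cite[Theorem 4.2]{HJW} has no analogue for a whole run in which regularity is assumed only of $u^*$ and $f$ and the exponents are independent of the operator. This does not contradict that theorem, which concerns one step and whose constant depends on a Sobolev norm of the current minimizer.
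\end{Remark}

By Theorem \ref{thm:cd}(ii), for every $\delta>0$ there are smooth drifts of size at most ${\rm Pe}\to\infty$ that force an overshoot of order ${\rm Pe}^{(d-2)/2-\delta}$, with a fixed source and a fixed solution. For $\mu=0$, the power $(d-2)/2$ cannot be increased.

\begin{Proposition}\label{prop:pe}
Let $\Omega$ be the unit ball and $\cA=-\Delta+\vec b\cdot\nabla$, with $\nabla\cdot\vec b=0$, $\|\vec b\|_\infty\leq{\rm Pe}$ and ${\rm Pe}\geq1$. If $\mu=0$ and $\lambda_k\equiv\lambda\geq1+{\rm Pe}^2$, then the exact iterates converge to $u^*$ in $X$, and
\[
\sup_k\|u_k-u^*\|_\infty\leq C(d)\,{\rm Pe}^{(d-2)/2}\|\nabla(u_0-u^*)\|_{2d}.
\]
\end{Proposition}

Last we turn to acceleration. A \emph{Krylov iterate} of order $n$ is any element $u_n$ of $u_0+{\rm span}\{Te_0,\ldots,T^ne_0\}$. Equivalently, $e_n=Q(T)e_0$ for a real polynomial $Q$ of degree at most $n$ with $Q(0)=1$. This covers steps of either sign, momentum, Anderson acceleration, GMRES and the method of \cite{CG,Widlund}, with coefficients that may depend on the problem. Define
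\[
\rho_q=\tanh\Big(\frac{\pi\arsinh\kappa}{4\arccos(1-2^*/q)}\Big)\quad(2^*<q<\infty),\qquad\rho_\infty=1.
\]

\begin{Theorem}\label{thm:krylov}
Let $\mu=0$.
\begin{itemize}
\item[{\rm(i)}] Let $2^*<q<\infty$. There are real polynomials $Q_n$, depending only on $d,\kappa$ and $q$, with $\deg Q_n\leq n$ and $Q_n(0)=1$, such that $\limsup_n\|Q_n(T)e_0\|_q^{1/n}\leq\rho_q$ under Assumption \ref{ass}.
\item[{\rm(ii)}] Let $2^*<q\leq\infty$ and $0<\rho<\rho_q$. For Example \ref{ex:sharp} with $h$ small enough, every Krylov iterate of every order $n$ satisfies $\|u_n-u^*\|_q\geq c\rho^n$.
\end{itemize}
\end{Theorem}

Thus acceleration restores convergence in $L^q(\Omega)$ for each finite $q$. As $q\downarrow2^*$, the factor $\rho_q$ tends to $\tanh(\frac12\arsinh\kappa)=\kappa/(1+\sqrt{1+\kappa^2})$, the energy norm factor of \cite{Widlund}. For large $\kappa$, the asymptotic number of Ritz solves per digit is of order $\kappa^{\pi/(2\arccos\eta_q)}$. For example, when $d=3$ it is of order $\kappa^{3/2}$ in $L^{12}(\Omega)$, against $\kappa$ in the energy norm. In $L^\infty(\Omega)$, no factor less than $1$ is valid for the whole class, however small $\kappa$ is.

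\section{Proofs of the main results}\label{sec:proof}
We prove the upper bounds first, since they identify the spectral set that the examples have to attain.

\subsection{Proofs of the upper bounds}
For $0<\eta<1$, let $\alpha=\arccos\eta$. The sine maps the strip $|\Re\omega|<\alpha$ conformally onto the set of $w=w_1+iw_2$ with $w_1^2/(1-\eta^2)-w_2^2/\eta^2<1$. Hence
\[
Z(\omega)=1+\frac{i\kappa}{\sin\omega}
\]
maps this strip conformally onto the complement, in the Riemann sphere, of the compact figure eight
\[
E_\eta=\{1\}\cup\Big\{1+\frac{i\kappa}{w}:\ \frac{w_1^2}{1-\eta^2}-\frac{w_2^2}{\eta^2}\geq1\Big\}.
\]
Note that $Z(0)=\infty$, $Z(-i\arsinh\kappa)=0$ and $Z(-\bar\omega)=\overline{Z(\omega)}$. For $z=1+i\kappa/w\in E_\eta$, we have $\Re z=1+\kappa w_2/|w|^2$ and
\[
|w|^2\geq1-\eta^2+w_2^2/\eta^2\geq2\sqrt{1-\eta^2}\,|w_2|/\eta.
\]
Both inequalities are equalities at $w=\sin(\alpha+iy)$ with $\sinh y=-\sqrt{1-\eta^2}$. Consequently,
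\begin{equation}\label{eqn:left}
\min_{z\in E_\eta}\Re z=1-\frac{\kappa\eta}{2\sqrt{1-\eta^2}},
\end{equation}
and the minimum is attained at a point $Z(\alpha+iy)$ with $|y|\leq1$. It is positive for $\eta<\eta_*$ and negative for $\eta>\eta_*$.

The first lemma is the standard consequence of $p$-ellipticity, cf.\ \cite{DP,Egert,EHRT}. We include the proof in the form that we need.

\begin{Lemma}\label{lem:moser}
Let $0<\eta<1$ and $\mu\geq0$. Suppose that $M\in L^\infty(\Omega;\mathbb{C}^{d\times d})$ satisfies, for some $c_M>0$,
\begin{equation}\label{eqn:pell}
\Re(M\xi\cdot\bar\xi)-\eta|M\xi\cdot\xi|\geq c_M|\xi|^2,\qquad\xi\in\mathbb{C}^d.
\end{equation}
Then, for a bounded complex field $G$, the equation $-\nabla\cdot(M\nabla U)+2\mu U=-\nabla\cdot G$ has a unique solution $U\in H_0^1(\Omega;\mathbb{C})$. With $U^H=U\min\{1,H/|U|\}$, it satisfies
\[
\|U\|_X+\|U\|_{2^*/(1-\eta)}\leq C\qquad\mbox{and}\qquad\|U-U^H\|_X\leq CH^{-\eta/(1-\eta)}\quad(H>0),
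\]
where $C$ depends only on $\Omega$, $\eta$, $c_M$ and a bound on $\|G\|_\infty$.
\end{Lemma}
\begin{proof}
The Lax--Milgram lemma gives existence, uniqueness and the bound in $X$. Let $p=2/(1-\eta)$, $\varrho_n=\min\{|U|,n\}^{p-2}$ and $I_n=\int_\Omega\varrho_n|\nabla U|^2\dd x$. We test the equation with $\varrho_n\bar U$, which is a Lipschitz function of $U$. On $\{0<|U|<n\}$, put $\xi=\bar U\nabla U/|U|$. Then $\nabla|U|=\Re\xi$, and since $\eta=(p-2)/p$,
\[
\nabla(\varrho_n\bar U)=\frac p2\,\varrho_n\frac{\bar U}{|U|}(\bar\xi+\eta\xi),\qquad M\nabla U\cdot\nabla(\varrho_n\bar U)=\frac p2\,\varrho_n(M\xi\cdot\bar\xi+\eta M\xi\cdot\xi).
\]
Almost everywhere else, $\nabla(\varrho_n\bar U)=\varrho_n\nabla\bar U$. Taking real parts and using \eqref{eqn:pell}, we get
\[
c_MI_n\leq p\|G\|_\infty\int_\Omega\varrho_n|\nabla U|\dd x,\qquad\mbox{and hence}\qquad I_n\leq C\int_\Omega\varrho_n\dd x.
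\]
The function $v_n=\varrho_n^{1/2}|U|\in X$ satisfies $\|\nabla v_n\|_2^2\leq CI_n$ and $\varrho_n\leq v_n^{2\eta}$. The H\"older and Poincar\'e inequalities give $I_n\leq CI_n^\eta$, so $I_n\leq C$. By the Sobolev inequality and monotone convergence,
\[
\big\||U|^{p/2}\big\|_{2^*}\leq C\qquad\mbox{and}\qquad\int_\Omega|U|^{p-2}|\nabla U|^2\dd x\leq C.
\]
The first estimate is the asserted Lebesgue bound. The second gives
\[
\|\nabla(U-U^H)\|_2^2\leq4\int_{\{|U|>H\}}|\nabla U|^2\dd x\leq CH^{2-p},
\]
and $p-2=2\eta/(1-\eta)$.
\end{proof}

The next lemma shows that the resolvent of $T$ satisfies \eqref{eqn:pell} outside $E_\eta$.

\begin{Lemma}\label{lem:alg}
Let Assumption \ref{ass} hold, and let $z=Z(\omega)\in\mathbb{C}\setminus E_\eta$ with $|\Re\omega|<\alpha$. There is $\theta\in\mathbb{R}$ such that $M=e^{i\theta}(z\as-a)/(z-1)$ satisfies
\[
\Re(M\xi\cdot\bar\xi)-\eta|M\xi\cdot\xi|\geq\tfrac12\big(\cos^2(\Re\omega)-\eta^2\big)\,\as\xi\cdot\bar\xi,\qquad\xi\in\mathbb{C}^d.
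\]
\end{Lemma}
\begin{proof}
With $w=\sin\omega$, we have $M=e^{i\theta}(\as+iw\ak/\kappa)$. After replacing $\xi$ by $\as^{1/2}\xi$ and normalizing, we may assume that $\as=I$ and $|\xi|=1$. Write $\xi=\xi_1+i\xi_2$ with real vectors $\xi_1,\xi_2$. The number $S=i\ak\xi\cdot\bar\xi/\kappa=2\ak\xi_1\cdot\xi_2/\kappa$ is real. Since $\ak\xi_1\perp\xi_1$, only the part of $\xi_2$ orthogonal to $\xi_1$ contributes to it, and so
\[
S^2\leq4\big(|\xi_1|^2|\xi_2|^2-(\xi_1\cdot\xi_2)^2\big)=1-|\xi\cdot\xi|^2.
\]
Using $\ak\xi\cdot\xi=0$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eqn:cs}
\Re(M\xi\cdot\bar\xi)-\eta|M\xi\cdot\xi|=\cos\theta+S\Re(e^{i\theta}w)-\eta|\xi\cdot\xi|\geq\cos\theta-\big((\Re(e^{i\theta}w))^2+\eta^2\big)^{1/2}.
\end{equation}
Now $\cos^2\theta-(\Re(e^{i\theta}w))^2$ is a quadratic form in $(\cos\theta,\sin\theta)$. Its trace and determinant are
\[
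1-|w|^2=\cos^2(\Re\omega)-\sinh^2(\Im\omega)\qquad\mbox{and}\qquad-w_2^2=-\cos^2(\Re\omega)\sinh^2(\Im\omega).
\]
So its largest eigenvalue is $\cos^2(\Re\omega)>\eta^2$. Choose a corresponding unit eigenvector with $\cos\theta>0$; it depends on $z$ only. The right-hand side of \eqref{eqn:cs} is then a difference of two numbers in $[0,1]$ whose squares differ by $\cos^2(\Re\omega)-\eta^2$. The assertion follows.
\end{proof}

Let $\mu=0$. By Lemma \ref{lem:alg} and the Lax--Milgram lemma, the spectrum of $T$ on the complexification of $X$ lies in $E_\eta$. Let $\Gamma$ be a smooth Jordan curve with $E_\eta$ inside and $0$ outside. For every polynomial $Q$, the holomorphic functional calculus gives
\begin{equation}\label{eqn:cauchy}
Q(T)e_0=\frac1{2\pi i}\oint_\Gamma\frac{Q(z)}{z}U_z\dd z,\qquad U_z=(z-T)^{-1}Te_0=(z\cP-\cA)^{-1}\cA e_0.
\end{equation}
By \eqref{eqn:G} and Lemma \ref{lem:alg}, the bounds of Lemma \ref{lem:moser} hold for $U_z$, uniformly in $z\in\Gamma$. Therefore
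\begin{equation}\label{eqn:upper}
\|Q(T)e_0\|_X+\|Q(T)e_0\|_{2^*/(1-\eta)}\leq C\max_\Gamma|Q|,
\end{equation}
with $C$ independent of $Q$.

\begin{proof}[Proof of Theorem \ref{thm:q}{\rm(i)}]
Take $\eta=\eta_q<\eta_*$. By \eqref{eqn:left}, the compact set $E_\eta$ lies in the open right half-plane. For every large $\lambda$, it thus lies inside the circle $\Gamma=\{|z-\lambda|=\rho\lambda\}$ for some $\rho<1$. Apply \eqref{eqn:upper} with $Q(z)=(1-z/\lambda)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amp}{\rm(i)}]
Take $\eta=1/(1+2\sigma)<\eta_*$, and choose $\lambda$ and $\Gamma$ as in the preceding proof. Let $e_k$ be the errors of the exact iterates. For $H\geq1$, put $\tilde e_0=e_0$ and
\[
\tilde e_k=\Re\frac1{2\pi i}\oint_\Gamma\frac{(1-z/\lambda)^k}{z}U_z^H\dd z,\qquad k\geq1.
\]
The integrand is continuous in $L^2(\Omega)$ and bounded in $X$, so $\tilde e_k\in X$. By \eqref{eqn:cauchy} and Lemma \ref{lem:moser},
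\[
\|\tilde e_k\|_\infty\leq CH\qquad\mbox{and}\qquad\|\tilde e_k-e_k\|_X\leq CH^{-1/(2\sigma)},\qquad k\geq0.
\]
Hence $\delta_k=\lambda(\tilde e_k-\tilde e_{k+1})-T\tilde e_k$ satisfies $\|\delta_k\|_\cP\leq CH^{-1/(2\sigma)}$. Since $e_n\to0$ in $X$, the same bound holds for $\|T\tilde e_n\|_\cP$ when $n$ is large. If $H$ is a large multiple of $\epsilon^{-\sigma}$, then \eqref{eqn:run} holds. As $u^*$ is bounded, $u^*+\tilde e_k$ is the desired run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krylov}{\rm(i)}]
Take $\eta=\eta_q$. The formula $\Psi(Z(\omega))=i\cot(\pi\omega/(4\alpha))$ defines a conformal map $\Psi$ from the complement of $E_\eta$ onto the exterior of the unit disc. It satisfies $\Psi(\infty)=\infty$, $\Psi(\bar z)=\overline{\Psi(z)}$ and $|\Psi(0)|=1/\rho_q$. The Faber polynomial $F_n$, that is, the polynomial part of $\Psi^n$ at infinity, is real and has degree $n$. For any $l_1>1$, Cauchy's formula on the curve $\{|\Psi|=l_1\}$ shows that $F_n=\Psi^n+O(l_1^n)$, locally uniformly in $\{|\Psi|>l_1\}$. Put $Q_n=F_n/F_n(0)$, and $Q_n=1$ for the finitely many $n$ with $F_n(0)=0$. For $1<l_1<l<1/\rho_q$, we have $|Q_n|\leq C(l\rho_q)^n$ on $\Gamma=\{|\Psi|=l\}$. Apply \eqref{eqn:upper} and let $l\downarrow1$.
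\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pe}]
Here $T=I+K$ with $Kv=(-\Delta)^{-1}\nabla\cdot(\vec bv)$. The operator $K$ is skew-adjoint for the Dirichlet inner product. Its norm is at most ${\rm Pe}$, since $\|v\|_2\leq\|\nabla v\|_2$ on the unit ball. With $\tau=1/\lambda$, it follows that
\[
\|\nabla e_{k+1}\|_2^2\leq\big((1-\tau)^2+\tau^2{\rm Pe}^2\big)\|\nabla e_k\|_2^2\leq(1-\tau)\|\nabla e_k\|_2^2.
\]
Next let $v\in W_0^{1,2d}(\Omega)$, extended by zero. Comparing $v$ with its mollification at scale $l>0$, and using the Young, Sobolev and Morrey inequalities, gives
\[
\|v\|_{2d}\leq C\big(l\|\nabla v\|_{2d}+l^{\frac12-\nu}\|\nabla v\|_2\big),\qquad\|v\|_\infty\leq C\big(l^{\frac12}\|\nabla v\|_{2d}+l^{-\nu}\|\nabla v\|_2\big).
\]
On the ball, the Dirichlet Laplacian satisfies $\|\nabla(-\Delta)^{-1}\nabla\cdot G\|_{2d}\leq C\|G\|_{2d}$ for all fields $G$ \cite{Simader}. For $l=c/{\rm Pe}$ with a small $c=c(d)$, the first inequality therefore yields
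\[
\|\nabla Kv\|_{2d}\leq\tfrac12\|\nabla v\|_{2d}+C\,{\rm Pe}^{\nu+\frac12}\|\nabla v\|_2.
\]
Consequently, $\|\nabla e_{k+1}\|_{2d}\leq(1-\frac\tau2)\|\nabla e_k\|_{2d}+C\tau\,{\rm Pe}^{\nu+\frac12}\|\nabla e_0\|_2$. By induction, $\|\nabla e_k\|_{2d}\leq C\,{\rm Pe}^{\nu+\frac12}\|\nabla e_0\|_{2d}$, with $C=C(d)$. The second inequality, with the same $l$, completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}
From now on, the problem is given by \eqref{eqn:coef} and \eqref{eqn:data}. The main tool is a family of eigenfunctions of the transposed iteration. They are too singular to lie in $X$, but they define bounded functionals on $L^q(\Omega)$ for large $q$.

\begin{Lemma}\label{lem:mode}
Let $\mu\geq0$, $m\geq1$ and $0<\eta<1$. For each $\zeta$ with $0<\Re\zeta<\eta$, there is a function $\psi=\psi_\zeta$ of the form \eqref{eqn:ansatz} with the following properties, where $z=z_m(\zeta)$ and $\ell_\zeta(v)=\int_\Omega v\,\cP\psi\dd x$.
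\begin{itemize}
\item[{\rm(i)}] $\psi=0$ on $\partial\Omega$, $\cA^\top\psi=z\cP\psi$ in $\Omega\setminus\{0\}$, and $|\nabla^j\psi|\leq Cr^{-\nu(1+\eta)-j}$ for $0\leq j\leq3$.
\item[{\rm(ii)}] The function $\zeta\mapsto\ell_\zeta(u^*)$ is holomorphic and not identically zero.
\item[{\rm(iii)}] If $\eta_q>\eta$, then $|Q(z)|\,|\ell_\zeta(u^*)|\leq C\|Q(T)e_0\|_q$ for every polynomial $Q$.
\end{itemize}
The constants are independent of $Q$ and locally bounded in $\zeta$.
\end{Lemma}
\begin{proof}
\textit{Step 1}. Construction and growth. Let $\phi$ solve $\widehat A\phi=z\widehat P\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. By \eqref{eqn:ode} and \eqref{eqn:symbol}, this equation reads
\[
\phi''=(\zeta^2+c_ze^{-2t/\nu})\phi,\qquad c_z=\frac{2\mu z}{\nu^2((1+2\mu)z-1)}.
\]
Thus
\[
\phi(t)=\frac{\sinh\zeta t}{\zeta}+c_z\int_0^t\frac{\sinh\zeta(t-t')}{\zeta}e^{-2t'/\nu}\phi(t')\dd t'.
\]
Since $e^{-2t/\nu}$ is integrable, Gronwall's inequality gives $|\phi(t)|\leq Ce^{\eta t}=Cr^{-\nu\eta}$. The same bound follows for $\phi'$ by differentiating this formula, and for $\phi''$ and $\phi'''$ from the equation. This proves (i).

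\medskip\noindent\textit{Step 2}. Nonvanishing. We have $e^{x_1}\cos x_2=\Re\sum_{j\geq0}r^jY_j/j!$. By orthogonality on spheres, for any $\psi$ of the form \eqref{eqn:ansatz},
\begin{equation}\label{eqn:pairing}
\int_\Omega u^*\cA^\top\psi\dd x=c_m\int_{1/2}^1\varphi(r)\,r^{m+\nu-1}(\widehat A\phi)(-\nu\log r)\dd r,\qquad c_m>0.
\end{equation}
For $y\in\mathbb{C}\setminus\{1+2\mu\}$, let $\mathcal I(y)$ be the value of \eqref{eqn:pairing} when $\phi$ solves $\widehat P\phi=y\widehat A\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. The function $\mathcal I$ is holomorphic. For $y=0$, the equation has the form $\phi''=V\phi$ with $V>0$, so $\phi$ is real and positive on $(0,\infty)$. Then $\Im\widehat A\phi=\beta_m\phi>0$, and $\mathcal I(0)\neq0$. Since $\ell_\zeta(u^*)=\mathcal I(1/z)/z$ and $z_m$ is nonconstant, (ii) follows.

\medskip\noindent\textit{Step 3}. Truncation. For $0<R\leq\frac14$, define
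\[
\psi_R=\chi(r/R)\psi\in H_0^1(\Omega;\mathbb{C}),\qquad\ell^R(v)=\langle v,\cP\psi_R\rangle,\qquad g_R=(\cA^\top-z\cP)\psi_R.
\]
The function $g_R$ is a smooth radial function times $\overline{Y_m}$, and it is supported in $\{R/2\leq r\leq3R/4\}$. By (i) and $d=2\nu+2$,
\begin{equation}\label{eqn:cut}
\|\psi_R\|_X\leq CR^{-\nu\eta},\qquad|\cP\psi_R|\leq Cr^{-\nu(1+\eta)-2},\qquad|g_R|+R|\nabla g_R|\leq CR^{-\nu(1+\eta)-2}.
\end{equation}
For $v\in X$, the symmetry of $\cP$ gives $\ell^R(Tv)=\langle\psi_R,\cA v\rangle=\langle v,\cA^\top\psi_R\rangle$, that is,
\begin{equation}\label{eqn:eig}
\ell^R(Tv)=z\,\ell^R(v)+\int_\Omega v\,g_R\dd x.
\end{equation}

\medskip\noindent\textit{Step 4}. Proof of (iii). Since $\Omega$ is bounded, we may assume that $q<\infty$. We first check that $T^je_0\in L^q(\Omega)$ for all $j\geq1$. For $y\in\mathbb{C}$ on a large circle, the matrix $\as+2\mu I-a/y$ is a small perturbation of a real symmetric positive definite one, and so satisfies \eqref{eqn:pell} with $\eta_q$ in place of $\eta$. By Lemma \ref{lem:moser}, $U_y=(y\cP-\cA)^{-1}\cA e_0$ is bounded in $L^q(\Omega)$ on this circle. The claim follows from $T^je_0=\frac1{2\pi i}\oint y^{j-1}U_y\dd y$.

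Let $q'$ be the conjugate exponent of $q$. Then $d/q'-\nu(1+\eta)-2=\nu(\eta_q-\eta)>0$. Thus $r^{-\nu(1+\eta)-2}\in L^{q'}(\Omega)$, and $\|g_R\|_{q'}\to0$ as $R\to0$. In particular, $\ell_\zeta$ is bounded on $L^q(\Omega)$. Take $v=T^je_0$ in \eqref{eqn:eig} and let $R\to0$. By dominated convergence, $\ell_\zeta(T^{j+1}e_0)=z\ell_\zeta(T^je_0)$ for all $j\geq0$. Hence $\ell_\zeta(Q(T)e_0)=-Q(z)\ell_\zeta(u^*)$, which gives (iii).
\end{proof}

Given $\mu\geq0$ and $0<\eta<1$, we call the problem \emph{$\eta$-unstable} if $\Re z_m(\zeta)<0$ for some $m\geq1$ and some $\zeta$ with $0<\Re\zeta<\eta$. This condition is open in $\zeta$. By Lemma \ref{lem:mode}(ii), we may then fix $m$ and $\zeta$ so that both constants
\[
c_{\rm g}=-\Re z_m(\zeta)\qquad\mbox{and}\qquad c_0=|\ell_\zeta(u^*)|
\]
are positive. With $z=z_m(\zeta)$, every step amplifies this mode:
\begin{equation}\label{eqn:amplify}
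|1-\tau z|\geq1+c_{\rm g}\tau,\qquad\tau>0.
\end{equation}
The next proposition says that an accurate run has to be large at distance $R$ from the origin at some step.

\begin{Proposition}\label{prop:key}
Let the problem be $\eta$-unstable. There is $c_1>0$ such that, whenever $0<R\leq\frac14$ and $\sqrt\epsilon\leq c_1R^{\nu\eta}$, every $\epsilon$-run has an index $k<n$ with
\begin{equation}\label{eqn:key}
\Big|\int_\Omega e_k\,g_R\dd x\Big|\geq\frac{c_{\rm g}c_0}{2},\qquad\mbox{and hence}\qquad\|u_k\|_\infty\geq cR^{-\nu(1-\eta)}.
\end{equation}
This remains true, with the same constants, if $\ak$ is replaced on $\{r<R/2\}$ by any bounded antisymmetric field.
\end{Proposition}
\begin{proof}
Such a replacement does not affect $\cP$, $u^*$, $f$ or the identity \eqref{eqn:eig}. By \eqref{eqn:run} and \eqref{eqn:eig},
\begin{equation}\label{eqn:rec}
\ell^R(e_{k+1})=(1-\tau_kz)\ell^R(e_k)-\tau_k\Big(\int_\Omega e_k\,g_R\dd x+\ell^R(\delta_k)\Big).
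\end{equation}
The estimate $c\|e_n\|_\cP^2\leq\langle e_n,\cA e_n\rangle\leq\|e_n\|_\cP\|Te_n\|_\cP$, in which $c$ does not depend on $\ak$, gives $\|e_n\|_\cP\leq C\sqrt\epsilon$. By \eqref{eqn:run} and \eqref{eqn:cut}, both $|\ell^R(\delta_k)|$ and $|\ell^R(e_n)|$ are at most $C\sqrt\epsilon R^{-\nu\eta}$. For a small $c_1$, we thus have
\[
|\ell^R(\delta_k)|\leq c_{\rm g}c_0/2\quad(k<n)\qquad\mbox{and}\qquad|\ell^R(e_n)|<c_0.
\]
On the other hand, $|\ell^R(e_0)|=c_0$, since $e_0=-u^*$ is supported in $\{r>\frac12\}$. Suppose that the first inequality in \eqref{eqn:key} fails for all $k<n$. If $|\ell^R(e_k)|\geq c_0$, then \eqref{eqn:amplify} and \eqref{eqn:rec} imply
\[
|\ell^R(e_{k+1})|\geq(1+c_{\rm g}\tau_k)c_0-\tau_kc_{\rm g}c_0=c_0.
\]
By induction $|\ell^R(e_n)|\geq c_0$, which is a contradiction. The second inequality in \eqref{eqn:key} follows because $e_k=u_k$ on the support of $g_R$, and $\|g_R\|_1\leq CR^{\nu(1-\eta)}$ by \eqref{eqn:cut}.
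\end{proof}

It remains to locate the values of the symbol in the two examples.

\begin{Lemma}\label{lem:symbol}
The following statements hold.
\begin{itemize}
\item[{\rm(i)}] If $\kappa_d/\kappa<\eta<1$, then Example \ref{ex:cd} with $R=0$ is $\eta$-unstable for every $\mu\geq0$.
\item[{\rm(ii)}] Let $\mu=0$, $0<\eta'<\eta<1$, $\alpha=\arccos\eta'$ and $y_0>0$. In Example \ref{ex:sharp} with $h$ small enough, every point of the arc $F(y_0)=\{Z(\alpha+iy):|y|\leq y_0\}$ equals $z_m(\zeta)$ for some $m\geq1$ and some $\zeta$ with $0<\Re\zeta<\eta$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Take $m=1$. Then $\gamma_1=\gamma_1^0=\gamma:=d^2/(d-2)^2$ and $\beta_1=4\kappa/(d-2)$. Let $\kappa_d/\kappa<\eta'<\eta$ and $\zeta=\eta'+i\sqrt{\gamma/3}$. Since $\gamma>1$,
\[
|\gamma-\zeta^2|^2=(4\gamma/3)^2-\eta'^2(4\gamma/3-\eta'^2)\leq(4\gamma/3)^2.
\]
Consequently,
\[
(1+2\mu)\Re z_1(\zeta)=1-\frac{2\beta_1\eta'\sqrt{\gamma/3}}{|\gamma-\zeta^2|^2}\leq1-\frac{3\sqrt3}{8}\frac{\beta_1\eta'}{\gamma^{3/2}}=1-\frac{\kappa\eta'}{\kappa_d}<0.
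\]

(ii) For $|y|\leq y_0$, put
\[
w=\sin(\alpha+iy)=\sqrt{1-\eta'^2}\cosh y+i\eta'\sinh y,\qquad\xi=\frac{\sqrt{1-\eta'^2}}{\cosh y},\qquad\zeta_0=\eta'-i\xi\sinh y.
\]
Then $1+\xi^2-\zeta_0^2=2(1-\eta'^2)+2i\eta'\xi\sinh y=2\xi w$. Let $m=\lceil\nu\xi/h\rceil$ and $\xi_h=hm/\nu$. Uniformly in $|y|\leq y_0$, we have
\[
\xi_h=\xi+O(h),\qquad\beta_m=2\kappa\xi_h,\qquad\gamma_m=1+\xi^2+O(h).
\]
Thus $\gamma_m-2\xi_hw=\zeta_0^2+O(h)$. Since $|\zeta_0|\geq\eta'$, this number has a square root $\zeta=\zeta_0+O(h)$. For small $h$, it satisfies $0<\Re\zeta<\eta$ and $z_m(\zeta)=1+i\beta_m/(2\xi_hw)=Z(\alpha+iy)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:q}{\rm(ii)} and \ref{thm:amp}{\rm(ii)}]
\textit{Step 1}. Consequences of instability. Let the problem be $\eta$-unstable, and let $\eta_q>\eta$. Lemma \ref{lem:mode}(iii) with $Q(z)=\prod_{j<k}(1-\tau_jz)$, together with \eqref{eqn:amplify}, gives \eqref{eqn:growth}. In particular, $e_k\neq0$ for all $k$. If $\sum_j\tau_j<\infty$, then the inequality $\|e_{k+1}\|_X\geq(1-\tau_k\|T\|)\|e_k\|_X$ shows that $e_k$ does not tend to zero in $X$. So convergence in $X$ forces $\sum_j\tau_j=\infty$, and then the product in \eqref{eqn:growth} diverges.

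Next, for small $\epsilon$, apply Proposition \ref{prop:key} with $R^{\nu\eta}=\sqrt\epsilon/c_1$. This gives \eqref{eqn:amp} with $\sigma=(1-\eta)/(2\eta)$.

\medskip\noindent\textit{Step 2}. Choice of the problem. For Theorem \ref{thm:q}(ii), take $\eta\in(\eta_*,\eta_q)$. For Theorem \ref{thm:amp}(ii), take $\eta=1/(1+2\sigma)\in(\eta_*,1)$. Let $\eta_*<\eta'<\eta$. By \eqref{eqn:left}, the arc $F(1)$ of Lemma \ref{lem:symbol}(ii) contains a point with a negative real part. Hence, for a small $h$, Example \ref{ex:sharp} is $\eta$-unstable when $\mu=0$. By the continuity of \eqref{eqn:symbol} in $\mu$, it is so for all $\mu\in[0,\mu_0]$, with some $\mu_0>0$.

If $\mu>\mu_0$, multiply $a$ and $f$ by $\mu/\mu_0$. This preserves Assumption \ref{ass} and $u^*$. The new losses are $\mu/\mu_0$ times the losses of the original problem with the penalty $\mu_0$. So the exact iterates are the same, and the tolerance changes only by a constant factor. Step 1 now completes the proof.
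\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cd}]
By Lemma \ref{lem:symbol}(i), the problem with the drift $\vec b_0$ is $\eta$-unstable. Part (i) follows from Step 1 of the preceding proof. Part (ii) is Proposition \ref{prop:key}, since $a^R=a$ on $\{r\geq R/2\}$.

For (iii), define $R$ by $\sqrt\epsilon=c_2R^{\nu\eta}$, where $c_2\in(0,c_1]$ is chosen below and $\epsilon$ is so small that $R\leq\frac14$. Let $\widetilde\cA$ be the operator with the coefficient $a^{4R}$. It equals $-\Delta$ on $\{r<R\}$ and $\cA$ on $\{r>3R/2\}$. We claim that no output is an $\epsilon$-run for both $\cA$ and $\widetilde\cA$.

Suppose that there is such an output. The two problems have the same $\cP$ and $u^*$, so subtracting the two recursions \eqref{eqn:run} gives
\[
\|\cP^{-1}(\cA-\widetilde\cA)e_k\|_\cP\leq2\sqrt{2\epsilon},\qquad k<n.
\]
Let $v=r^2g_R/(i\nu^2\beta_m)$. This is a smooth radial function times $\overline{Y_m}$, supported in $\{R/2\leq r\leq3R/4\}$. Hence
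\[
(\cA-\widetilde\cA)^\top v=-\vec b_0\cdot\nabla v=i\nu^2\beta_mr^{-2}v=g_R.
\]
By \eqref{eqn:cut}, $\|v\|_X\leq CR^{-\nu\eta}$. Therefore, for all $k<n$,
\[
\Big|\int_\Omega e_k\,g_R\dd x\Big|=|\langle v,(\cA-\widetilde\cA)e_k\rangle|\leq C\sqrt\epsilon R^{-\nu\eta}=Cc_2.
\]
For a small $c_2$, this contradicts \eqref{eqn:key}, and the claim follows.

We conclude by the usual two-point argument. Execute the procedure on both problems with the same points and the same internal randomness. Both executions succeed with probability at least $\frac13$. If no point falls in $\{r\leq2R\}$, then the outputs coincide, and so they cannot both succeed. The union bound gives $N(2R)^d\geq\frac13$, that is, $N\geq c\,\epsilon^{-d/(2\nu\eta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krylov}{\rm(ii)}]
Choose $0<\eta'<\eta<\eta_q$ so that $\alpha=\arccos\eta'$ satisfies
\[
\rho':=\tanh\Big(\frac{\pi\arsinh\kappa}{4\alpha}\Big)>\rho.
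\]
Let $Q$ be any real polynomial with $\deg Q\leq n$ and $Q(0)=1$, and let $F(y_0)$, $y_0\geq1$, be the arcs of Lemma \ref{lem:symbol}(ii).

\medskip\noindent\textit{Step 1}. $Q$ cannot be small on a long arc. Put $A_Q=\max_{F(y_0)}|Q|$. Bernstein's lemma \cite[Theorem 5.5.7]{Ransford} bounds $|Q|$ by $e^{ng}\max_{F(1)}|Q|$, where $g$ is the Green function of the complement of $F(1)$ with pole at infinity. Hence $|Q|\leq C_0^nA_Q$ on $E_{\eta'}$, with $C_0\geq1$ independent of $Q$, $n$ and $y_0$. The function
\[
\Theta(\omega)=Q(Z(\omega))\tan^n\Big(\frac{\pi\omega}{4\alpha}\Big)
\]
has a removable singularity at $0$, and it is bounded and holomorphic on the strip $|\Re\omega|\leq\alpha$. On the boundary of the strip, the tangent has modulus one, so $|\Theta|\leq C_0^nA_Q$. Since $Q$ is real and $Z(-\bar\omega)=\overline{Z(\omega)}$, we have $|\Theta|\leq A_Q$ on the part of the boundary where $|\Im\omega|\leq y_0$. Let $\varpi(y_0)$ be the harmonic measure of the remaining part, seen from $\omega_0=-i\arsinh\kappa$. Since $\log|\Theta|$ is subharmonic and bounded above,
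\[
\rho'^{\,n}=|\Theta(\omega_0)|\leq C_0^{n\varpi(y_0)}A_Q.
\]
As $\varpi(y_0)\to0$ when $y_0\to\infty$, we can fix $y_0$, independently of $Q$ and $n$, such that $A_Q\geq\rho^n$.

\medskip\noindent\textit{Step 2}. The error controls $Q$ on this arc. Take $h$ as in Lemma \ref{lem:symbol}(ii). Any point of $F(y_0)$ has the form $z_m(\zeta_1)$ with $0<\Re\zeta_1<\eta$. By Lemma \ref{lem:mode}(ii), there is a closed disc centered at $\zeta_1$ and contained in $\{0<\Re\zeta<\eta\}$ on whose boundary $\ell_\zeta(u^*)$ does not vanish. By Lemma \ref{lem:mode}(iii), the estimate
\[
|Q(z_m(\zeta))|\leq C\|Q(T)e_0\|_q
\]
holds on that boundary, with $C$ independent of $Q$. By the maximum principle, it holds in the whole disc. Since $z_m$ is an open map, the image of the disc is a neighborhood of $z_m(\zeta_1)$. Finitely many such neighborhoods cover $F(y_0)$. Hence $\rho^n\leq A_Q\leq C\|Q(T)e_0\|_q$, as desired.
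\end{proof}

\section{Conclusion}
We have shown that, for linear nonsymmetric problems in dimension $d\geq3$, the iterates of IDRM can be far more singular than the solution they approximate. For the method without penalty, we have determined the critical Lebesgue exponent, the amplitude exponent of inexact runs and the best accelerated convergence factor, in the worst case over Assumption \ref{ass}. The examples also bound the network parameters and the number of uniform sampling points from below, with exponents that grow linearly in the strength of the antisymmetric part.

Several questions remain open. We have not treated the endpoints $q=q_*$ and $\sigma=\sigma_*$, and for $\mu>0$ we have proved lower bounds only. The runs in Theorem \ref{thm:amp}(i) consist of functions in $X$ rather than networks, so we do not claim that the bounds on $WB$ and $N$ are sharp. Finally, the lower bounds for runs use one tolerance for all steps, as \cite{HJW} does, and the bound on $N$ uses uniform sampling. It would be interesting to know how much can be gained from tolerances proportional to the current residual, and from adaptive sampling.

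\end{document}
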